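# SOLVING VARIATIONAL INCLUSIONS BY A MULTIPOINT ITERATION WHEN THE SECOND DERIVATIVE IS UNBOUNDED: SHARP CONDITIONS FOR THE ITERATES TO EXIST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast $\nabla^2 f$ may grow near a solution $x^*$ of $0\in f(x)+F(x)$ if the implicit iteration
$$0\in f(x_k)+\sum_{i=1}^M a_i\nabla f(x_k+\beta_i(x_{k+1}-x_k))(x_{k+1}-x_k)+F(x_{k+1})$$
is to be locally well defined. Here $\sum a_i=1$, $\sum a_i\beta_i=1/2$, $f$ is $C^1$ and twice differentiable off $x^*$, $F$ has closed graph, and $(f+F)^{-1}$ is pseudo-Lipschitz. Let $\kappa\ge1$ be nonincreasing. When $1$ is not a node, the bound $\|\nabla^2f(x)\|=O(\kappa(\|x-x^*\|))$ guarantees superlinearly convergent iterates for all such problems in Banach spaces if and only if $t\kappa(t)\to0$ as $t\to0$. When $1$ is a node, it does so if and only if $\kappa$ is bounded. The center-Hölder theorem of Cabuzel and Pietrus extends to every exponent $\alpha\in\,]-1,0[$ in the first case and to none in the second. In the second case, for each such exponent, there are an equation in $\ell^2$ and an inclusion in $\mathbb R^{19}$ for which no starting point $x_0\ne x^*$ near $x^*$ admits two iterates.

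## 1. Introduction

In [5], Cabuzel and Pietrus studied a multipoint method for the variational inclusion
$$0\in f(x)+F(x),\tag{1}$$
where $X,Y$ are real Banach spaces, $f:X\to Y$, and $F:X\rightrightarrows Y$ has closed graph. Equations, systems of inequalities and variational inequalities all have this form.

We first review what is known when $(f+F)^{-1}$ is pseudo-Lipschitz with modulus $L$ around $(0,x^*)$. Dontchev [7] obtained a quadratically convergent Newton sequence when $\nabla f$ is Lipschitz, and Pietrus [14] a superlinearly convergent one when $\nabla f$ is only Hölder. Jean-Alexis [12] replaced $\nabla f(x_k)$ by $\frac12(\nabla f(x_k)+\nabla f(x_{k+1}))$ and proved cubic convergence when $\nabla^2f$ is Lipschitz. Cabuzel and Pietrus [6] extended this to the iteration
$$0\in f(x_k)+\sum_{i=1}^M a_i\nabla f(x_k+\beta_i(x_{k+1}-x_k))(x_{k+1}-x_k)+F(x_{k+1}),\tag{2}$$
whose real weights $a_i$ and nodes $\beta_i$ satisfy
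$$\sum_{i=1}^M a_i=1,\qquad \sum_{i=1}^M a_i\beta_i=\frac12.\tag{3}$$
In [5] they assumed only that $\|\nabla^2f(x)-\nabla^2f(x^*)\|\le K\|x-x^*\|^\alpha$ with $0<\alpha\le1$. They obtained convergence of order $2+\alpha$, with any constant greater than
$$\frac{LK}{(1+\alpha)(2+\alpha)}\Big(1+(2+\alpha)\sum_{i=1}^M|a_i|\,|1-\beta_i|^{1+\alpha}\Big).\tag{4}$$
Argyros and Hilout [1] replaced the power by a nondecreasing function. In all these results on (2), $\nabla^2f$ is bounded near $x^*$.

However, (4) is finite and the order $2+\alpha$ exceeds $1$ for every $\alpha>-1$. Does the theorem of [5] remain true for negative exponents? More generally, what bound on $\nabla^2f$ is needed by a method that never evaluates it? The difficulty is that (2) is implicit, so that $x_{k+1}$ may fail to exist.

We show that the answer depends on only one feature of the rule. Merge equal nodes and discard zero weights, allowing $M=1$. Call the rule *closed* if one of its nodes equals $1$, and *open* otherwise; a node at $0$ plays no role. Open rules, such as the midpoint and Gauss rules, tolerate any growth $o(1/\|x-x^*\|)$ of $\nabla^2f$. Closed rules, such as the trapezoidal and Simpson rules, can break down under arbitrarily slow unbounded growth. Both thresholds are exact, already for inclusions in the plane and for equations in $\ell^2$. In particular, the theorem of [14] on Hölder derivatives extends to no rule satisfying (3).

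Section 2 contains the assumptions and the auxiliary lemmas. In Section 3 we state the results and prove their positive parts. The counterexamples are built in Section 4.

## 2. Notations, assumptions and preliminary results

We use the following notation.

- $B_r(x)$ is the closed ball with center $x$ and radius $r$, $B_r=B_r(0)$, and $\operatorname{dist}(x,\emptyset)=+\infty$.
- For $x,y\in X$ we put $z_i=x+\beta_i(y-x)$ and
$$\Lambda_x(y)=f(x)+\sum_i a_i\nabla f(z_i)(y-x),\qquad D_x(y)=f(y)-\Lambda_x(y).$$
- $S=(f+F)^{-1}$.
- A *step from $x$* is a point $y$ with $0\in\Lambda_x(y)+F(y)$, that is, $y\in S(D_x(y))$.

**Definition 2.1.** The map $S$ is *pseudo-Lipschitz* around $(0,x^*)$ with modulus $L$ if $x^*\in S(0)$ and, for some $\sigma>0$,
$$\operatorname{dist}(y,S(v'))\le L\|v-v'\|\quad\text{for all }v,v'\in B_\sigma,\ y\in S(v)\cap B_\sigma(x^*).$$

**Definition 2.2.** The method is *locally convergent* if every $x_0$ close enough to $x^*$ starts a sequence which satisfies (2) and converges superlinearly to $x^*$.

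We call problem (1) *regular* if the following assumptions hold.

- $(\mathcal H1)$ $f$ is $C^1$ on an open ball $\Omega$ centered at $x^*$, and twice Fréchet differentiable on $\Omega\setminus\{x^*\}$.
- $(\mathcal H2)$ $F$ has closed graph.
- $(\mathcal H3)$ $S$ is pseudo-Lipschitz around $(0,x^*)$ with modulus $L$.

In the proofs we take $x^*=0$ and $B_\sigma\subset\Omega$. Given a nonincreasing function $\kappa:\,]0,\infty[\,\to[1,\infty[$, or an exponent $\alpha\in\,]-1,1]$, we consider two conditions.

- $(\mathcal G_\kappa)$ $\|\nabla^2f(x)\|=O(\kappa(\|x-x^*\|))$ as $x\to x^*$.
- $(\mathcal C_\alpha)$ $\|\nabla^2f(x)-Q\|\le K\|x-x^*\|^\alpha$ on $\Omega\setminus\{x^*\}$, for some bounded bilinear map $Q$.

For $\alpha>0$, $(\mathcal C_\alpha)$ is the center-Hölder condition of [5]. Occasionally we add a further assumption.

- $(\mathcal H4)$ Either $\dim Y=1$, or one of $X,Y$ is finite-dimensional and $S$ has a continuous selection $J$ near $0$ with $\|J(v)-x^*\|\le L\|v\|$.

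This holds for strongly regular problems in $\mathbb R^n$, hence for regular variational inequalities over polyhedra [9]. By the inverse function theorem, it also holds for regular finite-dimensional equations, possibly with a larger $L$.

**Lemma 2.1** (Dontchev and Hager [8]). *Let $G:X\rightrightarrows Y$ have closed graph, with $G^{-1}$ pseudo-Lipschitz around $(0,0)$. If $g$ is $C^1$, $g(0)=0$ and $\nabla g(0)=0$, then $(g+G)^{-1}$ is pseudo-Lipschitz around $(0,0)$.*

For $\varepsilon=0$, part (a) of the next lemma is the contraction argument of [8] used in [5].

**Lemma 2.2.** *Consider a regular problem. Let $L'>L$, let $r\ge0$ be small enough, and let $D:B_r\to B_\sigma$ be continuous.*

(a) *Suppose that $0\le\lambda<1/L'$, $\varepsilon\ge0$, $L'\|D(0)\|\le(1-L'\lambda)r$, and*
$$\|D(y)-D(y')\|\le\max\{\lambda\|y-y'\|,\varepsilon\}\quad\text{on }B_r.$$
*Then there are $v\in Y$ and $y\in S(v)\cap B_r$ with $\|v-D(y)\|\le\varepsilon$.*

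(b) *If $(\mathcal H4)$ holds and $L'\|D\|\le r$ on $B_r$, then $y\in S(D(y))$ for some $y\in B_r$.*

*Proof.* (a) Start from $(y_0,v_0)=(0,0)$. Given $y_n\in S(v_n)\cap B_r$, stop if $\|D(y_n)-v_n\|\le\varepsilon$. Otherwise put $v_{n+1}=D(y_n)$ and choose $y_{n+1}\in S(v_{n+1})$ with $\|y_{n+1}-y_n\|\le L'\|v_{n+1}-v_n\|$.

For $n\ge1$, the number $\|v_{n+1}-v_n\|=\|D(y_n)-D(y_{n-1})\|$ exceeds $\varepsilon$, so it is at most $\lambda\|y_n-y_{n-1}\|$. Hence $\|y_{n+1}-y_n\|\le(L'\lambda)^n(1-L'\lambda)r$, and the points stay in $B_r$. If the process never stops, they converge to some $y$, and $y\in S(D(y))$ by $(\mathcal H2)$.

(b) If the selection $J$ is available, apply Brouwer's theorem to $J\circ D$ on $B_r\subset X$, or to $D\circ J$ on $B_{r/L'}\subset Y$.

Now let $Y=\mathbb R$, oriented so that $D(0)\ge0$. The set
$$Z=\{(y,v):\ y\in S(v)\cap B_r,\ \|y\|\le L'v,\ v\le D(y)\}$$
contains $(0,0)$ and is complete for the metric $d=\max\{\|y-y'\|/L',|v-v'|\}$. Ekeland's principle, applied to the bounded function $-v$, gives $(\bar y,\bar v)\in Z$ such that
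$$v-\bar v\le\tfrac12\, d((y,v),(\bar y,\bar v))\quad\text{on }Z.$$
Suppose that $\bar v<D(\bar y)$. For small $t>0$ there is $y\in S(\bar v+t)$ with $\|y-\bar y\|\le L't$. Then $\|y\|\le L'(\bar v+t)\le r$, and $\bar v+t\le D(y)$ by continuity. Thus $(y,\bar v+t)\in Z$, which gives $t\le t/2$. Hence $\bar v=D(\bar y)$. ∎

Let $I_i$ be the interval with endpoints $0$ and $1-\beta_i$. The Peano kernel of the rule and its weighted norm are
$$P(s)=(1-s)\mathbf 1_{[0,1]}(s)-\sum_i a_i\operatorname{sgn}(1-\beta_i)\mathbf 1_{I_i}(s),\qquad \Gamma_\alpha=\int_{\mathbb R}|P(s)|\,|s|^\alpha\,ds.$$
By the triangle inequality, $LK\Gamma_\alpha$ does not exceed (4).

**Lemma 2.3.** *Under $(\mathcal H1)$ and $(\mathcal C_\alpha)$, we have $\|D_x(0)\|\le K\Gamma_\alpha\|x\|^{2+\alpha}$ for small $x$.*

*Proof.* Let $\varphi(s)=\langle y^*,f(sx)\rangle$, where $y^*\in Y^*$ has norm $1$. Since $\alpha>-1$, $\varphi'$ is absolutely continuous, and
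$$-\langle y^*,D_x(0)\rangle=\varphi(1)-\varphi(0)-\sum_i a_i\varphi'(1-\beta_i)=\int P(s)\varphi''(s)\,ds.$$
By (3), $\int P=0$. So $\varphi''(s)$ may be replaced by $\varphi''(s)-\langle y^*,Q(x,x)\rangle$, whose modulus is at most $K|s|^\alpha\|x\|^{2+\alpha}$. ∎

## 3. Main results and convergence analysis

The distinction between the two kinds of rules arises as follows.

- For an open rule, the points $z_i$ stay at a distance from $x^*$ comparable to $\|x-x^*\|$. Only the size of $\nabla^2f$ at that distance matters, and $S\circ D_x$ is a contraction.
- For a closed rule, one of these points is the unknown $y$ itself. It may lie so close to $x^*$ that $\nabla^2f(y)$ is much larger than $1/\|x-x^*\|$, and then $S\circ D_x$ need not have a fixed point.

**Theorem 3.1.** *Fix a rule satisfying (3) and a nonincreasing $\kappa\ge1$. The following are equivalent.*

(a) *In all Banach spaces, the method is locally convergent for every regular problem satisfying $(\mathcal G_\kappa)$.*

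(b) *For every regular problem with $X=Y=\mathbb R^2$ satisfying $(\mathcal G_\kappa)$, all points close enough to $x^*$ admit a step.*

(c) *For every regular problem with $X=Y=\ell^2$ and $F=\{0\}$ satisfying $(\mathcal G_\kappa)$, all points close enough to $x^*$ admit a step.*

(d) *Either the rule is open and $t\kappa(t)\to0$ as $t\to0$, or the rule is closed and $\kappa$ is bounded.*

*Moreover, let $\omega$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\to0$. If (d) fails, the counterexamples to (b) and (c) can be chosen so that $\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|)$ for all $x\ne x'$.*

**Theorem 3.2.** *Consider a regular problem satisfying $(\mathcal C_\alpha)$ with $-1<\alpha\le1$, and let $c>LK\Gamma_\alpha$.*

(a) *Suppose that the rule is open, or that $\alpha\ge0$, or that $(\mathcal H4)$ holds. Then every $x_0$ close enough to $x^*$ starts a sequence satisfying (2) and*
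$$\|x_{k+1}-x^*\|\le c\|x_k-x^*\|^{2+\alpha}.\tag{5}$$

(b) *If $\alpha<0$, the same conclusion holds for every rule once (2) is relaxed, with a suitable constant $C$, to*
$$\operatorname{dist}\big(0,\Lambda_{x_k}(x_{k+1})+F(x_{k+1})\big)\le C\|x_k-x^*\|^{1/|\alpha|}.$$

For closed rules, the next theorem shows that the exact iteration can break down from every nearby starting point. It also shows that the exponent $1/|\alpha|$ is optimal.

**Theorem 3.3.** *Fix a closed rule and $\alpha\in\,]-1,0[$.*

(a) *There are a regular inclusion in $\mathbb R^{19}$ and a regular equation in $\ell^2$, with $f$ twice differentiable everywhere and satisfying $(\mathcal C_\alpha)$, for which no $x_0\ne x^*$ close enough to $x^*$ admits two consecutive steps.*

(b) *There are a regular inclusion in $\mathbb R^2$ and a regular equation in $\ell^2$, satisfying $(\mathcal C_\alpha)$, for each of which some $\theta>0$ and some points $p_n\to x^*$, $p_n\ne x^*$, satisfy*
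$$\operatorname{dist}\big(0,\Lambda_{p_n}(y)+F(y)\big)\ge\theta\|p_n-x^*\|^{1/|\alpha|}\quad\text{for all }y\in X.$$

The positive statements rest on the following estimates.

**Proposition 3.1.** *Consider a regular problem, fix $\lambda>0$, and write $e=\|x\|>0$.*

(a) *We have $\sup_{B_e}\|D_x\|=o(e)$ as $e\to0$.*

(b) *Assume $(\mathcal G_\kappa)$ and condition (d) of Theorem 3.1. There is $\mu\in\,]0,1]$, depending only on the rule, such that $D_x$ is $\lambda$-Lipschitz on $B_{\mu e}$ for small $e$.*

(c) *Assume $(\mathcal C_\alpha)$ with $\alpha<0$. There is $C$ such that, for small $e$,*
$$\|D_x(y)-D_x(y')\|\le\lambda\max\{\|y-y'\|,Ce^{1/|\alpha|}\}\quad\text{on }B_e.$$

*Proof.* Part (a) follows from the continuity of $\nabla f$ at $0$ and from $\sum a_i=1$.

For $y,y'\in B_e$, with corresponding points $z_i,z_i'$, we have
$$D_x(y)-D_x(y')=\Big[f(y)-f(y')-\sum_i a_i\nabla f(z_i)(y-y')\Big]-\sum_i a_i\big(\nabla f(z_i)-\nabla f(z_i')\big)(y'-x).$$
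Hence, for small $e$,
$$\|D_x(y)-D_x(y')\|\le\frac\lambda2\|y-y'\|+2e\sum_i|a_i|\,\|\nabla f(z_i)-\nabla f(z_i')\|.\tag{6}$$

(b) If $\kappa$ is bounded, then $\nabla f$ is Lipschitz near $0$, and (6) suffices. If the rule is open, choose $\mu$ with $\mu|\beta_i|\le|1-\beta_i|/2$ for all $i$. For $y,y'\in B_{\mu e}$, the points of the segment $[z_i,z_i']$ have norms between $\frac12|1-\beta_i|e$ and $\frac32|1-\beta_i|e$. So $\|\nabla^2f\|=o(1/e)$ on this segment, and the claim follows from (6).

(c) Here $\|\nabla^2f(z)\|=O(\|z\|^\alpha)$. Parametrize a segment $z(s)$ by arc length, and let $s_0$ minimize $\|z(s)\|$. Then $\|z(s)\|\ge|s-s_0|/2$, and integration shows that $\nabla f$ is $(1+\alpha)$-Hölder near $0$.

With $d=\|y-y'\|$, the right side of (6) is therefore at most $\frac\lambda2d+C'e\,d^{1+\alpha}$. This function of $d$ is increasing, and it is at most $\lambda d$ for $d\ge(2C'e/\lambda)^{1/|\alpha|}$. ∎

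*Proof of (d)⇒(a) in Theorem 3.1.* Fix $L'>L$, and put $\lambda=1/(2L')$ and $r=2L'\|D_x(0)\|=o(e)$. For small $e$, Proposition 3.1 and Lemma 2.2(a) with $\varepsilon=0$ give a step in $B_r$. Also, $0$ is a step from $0$. Induction gives the required sequence. ∎

The implications (a)⇒(b) and (a)⇒(c) are immediate.

*Proof of Theorem 3.2.* Choose $L'>L$ and $\lambda>0$ with $L'K\Gamma_\alpha<(1-L'\lambda)c$, and put $r=ce^{2+\alpha}=o(e)$. By Lemma 2.3,
$$L'\|D_x(0)\|\le(1-L'\lambda)r.$$
If the rule is open or $\alpha\ge0$, Proposition 3.1(b) applies, and Lemma 2.2(a) with $\varepsilon=0$ gives a step in $B_r$.

Now let $\alpha<0$. Proposition 3.1(c) and Lemma 2.2(a) give $y\in S(v)\cap B_r$ with $\|v-D_x(y)\|\le\lambda Ce^{1/|\alpha|}$. Since $v-D_x(y)\in\Lambda_x(y)+F(y)$, this is a relaxed step as in (b).

Moreover $1/|\alpha|>2+\alpha$, so that $Ce^{1/|\alpha|}\le r$ for small $e$. Hence $\|D_x\|\le\|D_x(0)\|+\lambda r\le r/L'$ on $B_r$. Under $(\mathcal H4)$, Lemma 2.2(b) then gives an exact step in $B_r$.

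In each case $r\le e/2$ for small $e$, and we conclude by induction. ∎

**Remark 3.1.** Under $(\mathcal H4)$, every rule is locally convergent for every regular problem, with no growth condition. Indeed, Lemma 2.2(b) applies with $r=L'\sup_{B_e}\|D_x\|=o(e)$. So in Theorem 3.1, $\mathbb R^2$ cannot be replaced by $\mathbb R$, nor $\ell^2$ by $\mathbb R^n$.

## 4. Description and analysis of the counterexamples

Let $E$ be either $\mathbb R^2=\mathbb C$ or $\ell^2$. Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,\infty[$. In any Hilbert space, write $\zeta(w)=\eta(\|w\|)$.

For $\rho\ge0$ we define $\Sigma_\rho:E\rightrightarrows E$. If $E=\ell^2$, or if $\|v\|\ge\rho$, put $\Sigma_\rho(v)=\{v\}$. If $E=\mathbb C$ and $v=|v|\exp(\mathrm i\vartheta)$ with $|v|<\rho$, put
$$\Sigma_\rho(v)=\{\rho\exp(\mathrm i(\vartheta+\phi)):\ |\phi|\le2\pi(1-|v|/\rho)\}.$$
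This arc is the whole circle when $|v|\le\rho/2$. In both cases $\Sigma_\rho(v)=\rho\Sigma_1(v/\rho)$ for $\rho>0$, and
$$w\in\Sigma_\rho(v)\ \Longrightarrow\ \|w\|\le\max\{\rho,\|v\|\}.\tag{7}$$

**Lemma 4.1.** *The map $(\rho,v)\mapsto\Sigma_\rho(v)$ is Lipschitz for the Hausdorff distance. Moreover, there is a smooth $h:E\to B_1$, with bounded derivatives of all orders and with $h(w)=-w/\|w\|$ for $\|w\|\ge1$, such that*
$$w\notin\Sigma_1(\lambda h(w)+p)\quad\text{whenever }w\in E,\ \lambda\ge2,\ \|p\|\le\lambda/2.\tag{8}$$

The planar map is a Lipschitz variant of the classical arc-valued map without fixed points (see [2, Chapter 1]). In $\ell^2$, $-h$ retracts the ball onto the sphere. Smooth retractions go back to Bessaga [4], and Lipschitz ones to Nowak [13] and Benyamini–Sternfeld [3]. We need bounded second derivatives, so we give a formula. Its truncation by tails is adapted from the minimal displacement examples in [11].

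*Proof.* In the plane, $\Sigma_1$ is Lipschitz on each of the closed regions $|v|\le\frac12$, $\frac12\le|v|\le1$ and $|v|\ge1$. It is therefore Lipschitz on $\mathbb C$, with some constant $L_1$, and so is each $\Sigma_\rho$. Let $0<\rho'<\rho$. The sets $\Sigma_\rho(v)$ and $\Sigma_{\rho'}(v)$ coincide if $|v|\ge\rho$. Otherwise their distance is at most
$$(\rho-\rho')+\rho'L_1|v|(1/\rho'-1/\rho)\le(1+L_1)(\rho-\rho').$$
For $\rho'=0$ the distance is at most $2\rho$. This proves the first assertion.

We next construct $h$ so that, in addition, $\|h\|=1$ on the range of $\Sigma_1$. In the plane, take $h(w)=-(1-\zeta(2w))w/|w|$, with $h(0)=0$.

For $w=(w_1,w_2,\dots)\in\ell^2$, put $w_0=1$ and $t_n=\sum_{j\ge n}w_j^2$, and define
$$N(w)_n=\eta(t_n)\frac{w_{n-1}}{\sqrt{1+w_{n-1}^2}},\qquad n\ge1.$$
The map $w\mapsto(t_n)_{n\geq1}$ is a continuous quadratic map into $\ell^\infty$. Smooth real functions act smoothly on $\ell^\infty$, and multiplication $\ell^\infty\times\ell^2\to\ell^2$ is bounded. Hence $N$ is smooth, with all derivatives bounded on bounded sets.

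Let $n_1$ and $n_2$ be the least $n\ge1$ with $t_n<1$ and with $t_n<2$, respectively. Then $N(w)_n=0$ for $n<n_2$. Since $t_{n_1-1}\ge1$,
$$\frac12\le\frac{t_{n_1-1}}{1+t_{n_1-1}}\le\|N(w)\|^2\le1+t_{n_2}\le3.$$
Looking only at the coordinates $n\ge n_2$, we get $\|4N(w)-w\|\ge2\sqrt2-\sqrt2>1$. As $8-4\sqrt3>1$, the map $V(w)=4\zeta(w/8)N(w)-w$ satisfies $\|V\|\ge1$ everywhere. It equals $-w$ for $\|w\|\ge16$. We take $h(w)=V(16w)/\|V(16w)\|$.

Finally, suppose that $w\in\Sigma_1(v)$ with $v=\lambda h(w)+p$ as in (8). Then $\|h(w)\|=1$, so $\|v\|\ge1$ and $w=v$. Hence $p=w+\lambda w/\|w\|$ has norm greater than $\lambda$, a contradiction. ∎

All our examples have the following form, in a Hilbert space $X=Y$:
$$f(x)=x+g(x),\qquad F(y)=S_0^{-1}(y)-y.\tag{9}$$
Here $S_0$ is Lipschitz, has nonempty compact values, and satisfies $S_0(0)=\{0\}$. The function $g$ is $C^1$ and smooth off $0$, with $g(0)=0$ and $\nabla g(0)=0$. Such a problem is regular by Lemma 2.1. When $E=\ell^2$, $S_0$ will be the identity, so that $F=\{0\}$. A direct computation gives
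$$q\in\Lambda_x(y)+F(y)\iff y\in S_0(q+R_x(y)),\tag{10}$$
where
$$R_x(y)=-g(x)+\sum_i a_i\nabla g(z_i)(x-y).$$

Fix an index $j$ with $\beta_j=1$ if the rule is closed, and with $\beta_j\ne0$ if it is open; this is possible by (3). Put $b=2+\max|\beta_i|$ and fix a unit vector $u\in E$.

**Proposition 4.1.** *There are $\theta\in\,]0,1[$ and $C>0$, depending only on the rule, with the following property. Let $e_n,s_n,\rho_n$ ($n\ge1$) be positive numbers such that, with $\rho_0=1$,*
$$\max\{e_n,\ s_n/e_n\}\le\theta\rho_{n-1},\qquad \rho_n\le\theta s_n.\tag{11}$$
*Then there is a problem (9) in $E$ for which the points $p_n=e_nu$ satisfy*
$$\operatorname{dist}(0,\Lambda_{p_n}(y)+F(y))\ge\rho_n\quad\text{for all }y\in E.\tag{12}$$
*Moreover $g=\sum_n(g_n^1+g_n^2)$, where the $n$th terms are supported in the shell $s_n/2\le\|x\|\le be_n$, these shells are disjoint, and*
$$\|\nabla g_n^1\|+\|\nabla g_n^2\|\le\frac{Cs_n}{e_n},\qquad\|\nabla^2g_n^1\|\le\frac{Cs_n}{e_n^2},\qquad\|\nabla^2g_n^2\|\le\frac{C}{e_n}.\tag{13}$$
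*For a closed rule, $g_n^2$ is supported in $B_{2s_n}$.*

*Proof.* The constants $C$ below do not depend on $\theta$ or $n$, and $\theta$ is taken small enough.

Put $c_n=s_nu$. The balls $B_{\rho_n}(c_n)$ are disjoint. Let $S_0(v)=c_n+\Sigma_{\rho_n}(v-c_n)$ on the $n$th ball, and $S_0(v)=\{v\}$ elsewhere. This map is uniformly Lipschitz on the balls and is the identity outside their interiors, so it is Lipschitz. Also, $y\in S_0(v)$ implies $\|y\|\le2\|v\|$.

Let $C_0=1+2\max|\eta'|$ and $T=4C_0+2$, and define
$$H(w)=\zeta(w/T)\int_0^{\langle w,u\rangle}h(w-tu)\,dt.$$
Then $H$ is smooth, has bounded derivatives and is supported in $B_{2T}$. Its derivative in the direction $u$ satisfies $\|\partial_uH\|\le C_0$ on $E$, and $\partial_uH=h$ on $B_T$.

Let $4\gamma$ be the least distance between distinct points of $\{0,1,\beta_1,\dots,\beta_M\}$. Put
$$g_n^1(x)=-\zeta\Big(\frac{x-p_n}{\gamma e_n}\Big)c_n,\qquad g_n^2(x)=\frac{4\beta_j\rho_n^2}{a_je_n}\,H\Big(\frac{x-(1-\beta_j)p_n-\beta_jc_n}{\beta_j\rho_n}\Big).$$
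For small $\theta$, $g_n^2$ is supported in $B_{\gamma e_n}((1-\beta_j)p_n)$. The assertions on supports and the bounds (13) follow from these formulas and (11). Since $s_n/e_n\to0$, $g$ is as required in (9), and $\|\nabla g\|\le C\theta$ on $E$.

Suppose that (12) fails. By (10), $y\in S_0(v)$ with $v=q+R_{p_n}(y)$ and $\|q\|\le\rho_n$. Then
$$\|y\|\le2\|v\|\le C\theta(e_n+\|y\|),$$
so $\|y\|\le C\theta e_n$ and $z_i\in B_{\gamma e_n}((1-\beta_i)p_n)$ for all $i$. This has the following consequences.

- We have $\nabla g_n^1(z_i)=0$ for all $i$. Indeed, $z_i$ lies in the ball where $g_n^1=-c_n$ if $\beta_i=0$, and outside the support of $g_n^1$ otherwise.
- We have $\nabla g_n^2(z_i)=0$ for $i\ne j$.
- No $z_i$ lies in a shell of index less than $n$. The shells of index greater than $n$ contribute at most $C\theta\rho_n$ to $\|\nabla g(z_i)\|$, by (11) and (13).

Put $w=(y-c_n)/\rho_n$. We have $g(p_n)=-c_n$ and
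$$a_j\nabla g_n^2(z_j)(p_n-y)=4\rho_n\nabla H(w)(u-y/e_n).$$
Therefore
$$v=c_n+\rho_n(4\partial_uH(w)+p),\qquad\|p\|\le1+C\theta\le2.$$
In particular $\|v-c_n\|\le T\rho_n\le s_n/2$, so $v$ lies in none of the balls $B_{\rho_k}(c_k)$ with $k\ne n$. The relation $y\in S_0(v)$ thus reads $w\in\Sigma_1(4\partial_uH(w)+p)$. By (7), $\|w\|\le T$, and so $\partial_uH(w)=h(w)$. This contradicts (8). ∎

*End of the proof of Theorem 3.1.* Suppose that (d) fails. We choose successively $e_n\le\theta\rho_{n-1}$, $s_n\le e_n^2$ and $\rho_n=\theta s_n$, so that (11) holds.

If the rule is open, then $t\kappa(t)\ge c_0$ for some $c_0>0$ and arbitrarily small $t$. We choose $e_n$ so that $t=be_n$ has this property. On the $n$th shell,
$$\|\nabla^2g(x)\|\le C/e_n\le C'\kappa(be_n)\le C'\kappa(\|x\|).$$

If the rule is closed, then $\kappa$ is unbounded, and we choose $s_n$ with $\kappa(2s_n)\ge1/e_n$. Then $\|\nabla^2g_n^1\|\le C$ and $\|\nabla^2g_n^2(x)\|\le C\kappa(\|x\|)$.

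In both cases $(\mathcal G_\kappa)$ holds, while by (12) there is no step from $p_n$. Taking $E=\mathbb R^2$ and $E=\ell^2$ disproves (b) and (c).

Finally, by (13), $\nabla(g_n^1+g_n^2)$ has modulus of continuity at most $Ce_n^{-1}\min\{t,s_n\}$. This is at most $2^{-n}\omega(t)$ for all $t>0$ once $s_n$ is small enough, which the choices above allow. Summation over $n$ proves the last assertion. ∎

*Proof of Theorem 3.3(b).* Take $s_n=e_n^{1/|\alpha|}$ and $\rho_n=\theta s_n$, with $e_n$ decreasing fast enough for (11). Then $s_n/e_n^2\le e_n^\alpha$ and $1/e_n=s_n^\alpha$. So (13) and the location of the supports give $(\mathcal C_\alpha)$ with $Q=0$, and (12) is the required bound. ∎

*Proof of Theorem 3.3(a).* We force the first step into a thin cone around a half-line, from which no further step is possible.

Choose an even integer $m\ge4$ such that $m|\alpha|>1$ and
$$\nu:=m\sum_i a_i(1-\beta_i)^{m-1}-1\ne0.$$
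Such an $m$ exists. Otherwise the sequence $1/(2n)$ would, for large $n$, satisfy a nontrivial linear recurrence with constant coefficients. This is impossible, because the rational functions $1/(n+k)$, $k\ge0$, are linearly independent.

Let $X=\mathbb R\times E^9$ with its Hilbert norm, so that $X$ is $\mathbb R^{19}$ or is isometric to $\ell^2$. Write $x=(t,w)$, where $w=(w_l)$ and $l=(l_1,l_2)\in\{0,1,2\}^2$. Put
$$S_0(t,w)=\{t\}\times\prod_l\Sigma_{\rho(t)}(w_l),\qquad\rho(t)=\min\{|t|,1\}^m.$$
This map is Lipschitz by Lemma 4.1. By (7), $y\in S_0(v)$ implies $\|y\|\le4\|v\|$.

For $0<t<1/2$, put
$$\tau(t)=\frac{\pi\log\log(1/t)}{\log m},\qquad\chi_k(t)=\eta\Big(2-2\cos\Big(\tau(t)+\frac{2\pi k}3\Big)\Big).$$
Thus $\chi_k=1$ where the cosine is at least $1/2$, and $\chi_k=0$ where it is at most $0$. Near the origin, define $g=(g_0,(g_l))$ by $g_0(x)=\|x\|^m/\nu$ and
$$g_l(t,w)=t^{2m+\alpha}\,\zeta(w/t)\,\chi_{l_1}(t)\,\sin\Big(t^{1-m}+\frac{2\pi l_2}3\Big)\,h(w_l/t^m)\quad\text{for }t>0,$$
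with $g_l=0$ for $t\le0$.

Since $h$ is homogeneous of degree $0$ outside $B_1$, we have $\|\nabla^kh(\xi)\|=O((1+\|\xi\|)^{-k})$. Differentiating the sine, or differentiating $h(w_l/t^m)$ in $w_l$, therefore costs a factor $O(t^{-m})$. Every other differentiation costs $O(t^{-1})$. Hence
$$\|\nabla^kg_l(t,w)\|=O(t^{(2-k)m+\alpha}),\qquad k=0,1,2.\tag{14}$$
On the support of $g_l$ we have $\|w\|\le2t$. So $g$ is smooth off $0$ and satisfies $(\mathcal C_\alpha)$ with $Q=0$. Moreover $\|\nabla g(x)\|=O(\|x\|^3)$, so that $g$ is twice differentiable at $0$ as well. We multiply $g$ by $\zeta(x/\delta_0)$ with $\delta_0$ small. This defines $g$ on all of $X$ and makes $\sup\|\nabla g\|$ as small as we wish.

*Location of a step.* Let $y=(s,w')$ be any step from $x$, where $e=\|x\|>0$ is small. By (10), $\|y\|\le C\sup\|\nabla g\|\,(e+\|y\|)$, so $\|y\|\le e$. As $\nabla g\to0$ at the origin, (10) then gives $\|y\|=o(e)$.

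The first component of $R_x(y)$ is a homogeneous polynomial of degree $m$ in $(x,y)$. By the choice of $\nu$, it equals $e^m$ at $y=0$. The other components are $O(e^{m+1+\alpha})$ by (14). Using (7), we obtain, uniformly as $e\to0$,
$$s=(1+o(1))e^m,\qquad\|w'\|=o(s).\tag{15}$$

*Impossibility of a second step.* Suppose that $x=(t,w)$ is a step from $x_0\ne0$, and that $y=(s,w')$ is a step from $x$. Applying (15) twice, we have, as $x_0\to0$,
$$t>0,\qquad\|w\|=o(t),\qquad s=(1+o(1))t^m,\qquad\|w'\|=o(s).$$
For $i\ne j$, the first coordinate of $z_i$ is $t_i=(1-\beta_i+o(1))t$, where $\beta_i\ne1$. So either $t_i<0$ or $\tau(t_i)=\tau(t)+o(1)$. On the other hand, $\tau(s)=\tau(t)+\pi+o(1)$.

Choose $l=(l_1,l_2)$ such that
$$\cos\Big(\tau(s)+\frac{2\pi l_1}3\Big)\ge\frac12,\qquad A:=-a_j\cos\Big(s^{1-m}+\frac{2\pi l_2}3\Big)\ge\frac{|a_j|}2.$$
Then $\chi_{l_1}(s)=1$ and $\zeta(w'/s)=1$. At $t$ and at the positive $t_i$ with $i\ne j$, the cosine defining $\chi_{l_1}$ is at most $-\frac12+o(1)$. Hence $g_l$ vanishes near $x$ and near every $z_i$ with $i\ne j$. The $l$th component of $R_x(y)$ thus reduces to $a_j\nabla g_l(y)(x-y)$.

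Now $x-y=t((1,0)+o(1))$ and $\|\nabla g_l(y)\|=O(s^{m+\alpha})$. In $\partial_tg_l(y)$, all terms except the one coming from the sine are $O(s^{2m+\alpha-1})$. With $\xi=w_l'/s^m$, it follows that
$$a_j\nabla g_l(y)(x-y)=s^m\lambda\,(h(\xi)+o(1)),\qquad\lambda=(m-1)A\,t\,s^\alpha.$$
Here $\lambda\to\infty$, because $1+m\alpha<0$. By (10), $\xi\in\Sigma_1(\lambda h(\xi)+o(\lambda))$. This contradicts (8) when $x_0$ is small enough. ∎

**Concluding remarks.** The constant $LK\Gamma_\alpha$ in Theorem 3.2 cannot be lowered. To see this, take $X=Y=\mathbb R$, $F=\{0\}$, $f(0)=0$, $f'(0)=1$ and $f''(x)=K|x|^\alpha\psi(x)$, where $|\psi|\le1$ and $\psi$ is continuous off $0$. Every $L>1$ is then admissible. By prescribing $\psi$ on disjoint sets $e_n/n\le|x|\le ne_n$ shrinking to $0$, we arrange that $\psi(e_ns)\to\operatorname{sgn}P(s)$ almost everywhere. Then $|D_{e_n}(0)|\sim K\Gamma_\alpha e_n^{2+\alpha}$ by dominated convergence. By Proposition 3.1, any step $y=O(e_n^{2+\alpha})$ from $e_n$ satisfies $f(y)=D_{e_n}(0)+o(e_n^{2+\alpha})$, so $|y|\sim K\Gamma_\alpha e_n^{2+\alpha}$.

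For $\alpha\le0$, the order $2+\alpha$ is also that of Newton's method, so in this range the new information concerns the existence of the iterates. For equations, the contrast between $\mathbb R^n$ and $\ell^2$ recalls the failure of Peano's existence theorem in infinite dimensions [10]. We do not know the least dimension in which Theorem 3.3(a) holds; by Remark 3.1 it is at least $2$.
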